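# Balance is optional: Projected synthetic samples yield private forests at optimal cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private random forests are usually obtained by redesigning the trees until they are few, shallow and balanced enough to withstand added noise. We show that, statistically, no redesign is needed. We propose ProSyn forests, an $\epsilon$-differentially private method that releases a distribution over synthetic training sets, on which an unmodified learner is then run.

Suppose that the log-likelihood ratio between the data distribution and a public reference varies by at most $L$. Then $O(n(1+L/\epsilon))$ private records suffice to reproduce the predictions of any learner trained on $n$ real records. The bound has no logarithmic factor in $n$, and does not depend on the number of trees, their depth, their leaf occupancy, the splitting rule or the dimension. It extends to every estimator with values in a Hilbert space. If the likelihood ratio is only bounded above, by $\rho$, then $L$ is replaced by $\log(2\rho n)$. Earlier methods of this generality need order $n^{3/2}$ records under approximate privacy, or $n^2$ under pure privacy. We prove matching lower bounds in both settings. The method is not computationally efficient.

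## 1 Introduction

Predictive models are routinely fitted to records about people, and a released model can reveal those records. Differential privacy (DP; Dwork et al., 2006) limits this risk by bounding the influence of each record on the output. A basic question is how much more data a private method needs in order to match a non-private one.

Random forests (Breiman, 2001) appear to be a hard case. Their splits are chosen greedily, their leaves may hold a single record, and each record is used by many trees. Consul and Williamson (2020) identified sparsely occupied leaves as a main source of error in private forests, and proposed to avoid them by splitting at private medians. Their experiments show that accuracy eventually falls as trees are added or deepened, and their utility bounds concern a single split that ignores the labels. This leaves open whether balance, shallowness and small ensembles are forced by privacy, or only by the practice of adding noise at each node.

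We show that they are not forced. Our method, projected synthetic (ProSyn) forests, never perturbs a split or a leaf. It privately fits a joint distribution over entire training sets of size $n$, so that the chosen learner behaves on synthetic sets as it does on fresh real ones. Let $L$ bound the variation of the log-likelihood ratio of one record against a public reference. For fixed accuracy and confidence, the number of private records needed is, in the worst case over learners,

$$N=\Theta\big(n\,(1+L/\epsilon)\big).$$

This has three consequences.

- Risk bounds for any non-private forest, including greedy and fully grown ones, transfer to a private forest.
- In every statistical model with bounded likelihood ratios, and for every parameter estimated under squared Hilbert loss, pure DP with fixed $\epsilon$ costs only a constant factor in sample size.
- For arbitrary distributions on a finite domain, many black-box estimators can be released with a number of records nearly linear in $n$. The best earlier bound that we know of grows as $n^{3/2}$ (Feldman and Steinke, 2017).

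These are statements about sample size. ProSyn takes time at least exponential in $n$, and we report no experiments.

Sec. 2 recalls the facts about privacy that we use. Sec. 3 presents the algorithm, its guarantees and its relation to earlier work, and Sec. 4 applies the guarantees to regression and classification. All proofs are in the appendix.

## 2 Differential Privacy

Two tuples of records are *neighbors* if they differ in at most one position. A randomized mechanism $\mathcal F$ is $\epsilon$-DP if, for all neighbors $D,D'$ and all events $E$,

$$\Pr[\mathcal F(D)\in E]\le e^{\epsilon}\Pr[\mathcal F(D')\in E].$$

**Exponential mechanism (McSherry and Talwar, 2007).** Let $\mu$ be a fixed distribution on a countable set. Let $q_D(w)$ be a bounded score that changes by at most $\Delta$ between neighbors. Drawing $w$ with probability proportional to $\mu(w)\exp(\epsilon q_D(w)/2\Delta)$ is $\epsilon$-DP.

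We use two further facts. **Post-processing:** any computation on the output of an $\epsilon$-DP mechanism remains $\epsilon$-DP. **Group privacy:** for datasets that differ in $H$ positions, the defining inequality holds with $e^{\epsilon H}$. We will not need any composition theorem.

## 3 Differentially private ensembles of arbitrary trees

**The learner.** Records lie in a finite set $\mathcal Z$; Sec. 4 removes this restriction. Let $\mathcal T$ be a finite set of test points, with a public distribution $\pi$. A *learner* is any family of functions $A_t:\mathcal Z^n\to\mathbb R$, $t\in\mathcal T$. Typically $A_t(s)$ is the prediction at $t$ of a forest trained on $s$. The forest's random seed can be averaged out, or included in $t$. We assume nothing about the range or sensitivity of $A$.

For distributions $\Pi,\Pi'$ on $\mathcal Z^n$, we compare the laws of the prediction at $t$ by the Kolmogorov distance

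$$d_t(\Pi,\Pi')=\sup_{y\in\mathbb R}\big|\Pi(A_t\le y)-\Pi'(A_t\le y)\big|.$$

**The data.** The private dataset $D$ has $N\ge n$ records. For utility, we assume that they are i.i.d. from an unknown $P$. We relate $P$ to a public distribution $\nu$ with full support in one of two ways.

- **(B) Bounded ratio:** $P(z)/\nu(z)\le e^{L}P(z')/\nu(z')$ for all $z,z'$.
- **(D) Domination:** $P(z)\le\rho\,\nu(z)$ for all $z$.

Neither condition involves smoothness, so $P$ itself may be far from learnable with $N$ records. Every $P$ satisfies (D) with $\nu$ uniform and $\rho=|\mathcal Z|$.

### 3.1 Projected Synthetic (ProSyn) Forests

A natural approach is to cut $D$ into blocks of $n$ records, and to fit a distribution on $\mathcal Z^n$ by private multiplicative weights. This protects whole blocks, which is far more than we need, and its cost is superlinear in $n$. We instead use models whose likelihood is insensitive to a single record.

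Let $\mathcal C_\Lambda$ be the set of distributions $\Pi$ on $\mathcal Z^n$ such that

$$\frac{\Pi(s)}{\nu^n(s)}\le e^{\Lambda}\,\frac{\Pi(s')}{\nu^n(s')}\qquad\text{for all neighbors }s,s'.$$

This set is compact and convex, and contains $\nu^n$. Its members have full support, and need not be product distributions.

We describe a model by the sequence of updates that produced it. A *letter* is a triple $a=(t,\omega,j)\in\mathcal T\times\{-1,1\}\times\{1,\dots,J\}$, which names a test point, a tail and a quantile level. A *word* is a finite sequence of letters, and $wa$ is the word $w$ followed by $a$. We give words the distribution $\mu$ defined by

$$\mu(\varnothing)=\tfrac12,\qquad \mu(wa)=\mu(w)\,\frac{\pi(t)}{4J}.\tag{1}$$

Finally, let $U_D$ be the law of an ordered sample of $n$ records drawn from $D$ without replacement.

**Algorithm 1: ProSyn sampler.** *Input:* $D$, and public $A,\pi,\nu,L,\epsilon,\gamma$.

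1. Set $\Lambda=L+\epsilon$, $\;J=\lceil 2/\gamma\rceil$ and $\lambda=\epsilon N/(2n\Lambda)$.
2. Put $\Pi_\varnothing=\nu^n$. For every word $w$ and letter $a=(t,\omega,j)$, define
   - the tail event $E_{wa}=\{s:\ \Pi_w(\omega A_t\le \omega A_t(s))\le j/J\}$;
   - the tilted distribution $\widetilde\Pi_{wa}(s)\propto\Pi_w(s)\exp(2\gamma\,\mathbf 1[s\in E_{wa}])$;
   - its projection $\Pi_{wa}=\arg\min_{\Pi\in\mathcal C_\Lambda}\mathrm{KL}(\Pi\,\|\,\widetilde\Pi_{wa})$.
3. Score each word by $q_D(w)=\mathbb E_{S\sim U_D}\log\big(\Pi_w(S)/\nu^n(S)\big)$.
4. Draw $W$ from $M_D(w)\propto\mu(w)e^{\lambda q_D(w)}$, and return $\Pi_W$.

Any number of synthetic training sets can now be drawn from $\Pi_W$, and any number of trees grown on them. To obtain a single prediction we take a median. Unlike in median-split forests, this median is computed after privatization, and spends no budget.

**Algorithm 2: ProSyn forest.** *Input:* $D$, and public $A,\pi,\nu,\epsilon,\alpha$ and $L$ or $\rho$.

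1. Set $r=\lceil4/\alpha^2\rceil$. Let $\bar A$ be the learner on $rn$ records that averages $A$ over $r$ disjoint blocks.
2. Under (D) only: replace each record independently, with probability $1/(8rn)$, by a draw from $\nu$, and set $L=\log(8\rho rn)$.
3. Run Algorithm 1 for $\bar A$ with $\gamma=1/8$.
4. For each $t$, return the smallest median $\hat f_t$ of $\bar A_t$ under $\Pi_W$.

**Privacy analysis.** The models $\Pi_w$ are defined without looking at $D$. They all lie in $\mathcal C_\Lambda$, so the score has sensitivity at most $n\Lambda/N$ (Appendix A). Algorithm 1 is therefore one call to the exponential mechanism, and is $\epsilon$-DP. In Algorithm 2, each fixed outcome of the replacements maps neighbors to neighbors, and the last step is post-processing. Both algorithms are thus $\epsilon$-DP on all datasets, whether or not (B) or (D) holds.

### 3.2 Utility analysis

Our first result is a private analogue of the Dvoretzky–Kiefer–Wolfowitz inequality. Probabilities are over $D\sim P^N$, the mechanism, and an independent test point $t\sim\pi$.

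**Theorem 1 (Synthetic training sets).** *Assume (B), and let $\epsilon>0$ and $\gamma\in(0,1]$. For every learner, Algorithm 1 satisfies*

$$\Pr\big[d_t(\Pi_W,P^n)>\gamma\big]\le\frac{12}{\gamma}\exp\left(-\frac{\gamma^2N}{40\,n\,(1+L/\epsilon)}\right).$$

Without privacy, the $N/n$ disjoint blocks of $D$ would give an exponent of order $\gamma^2N/n$. Privacy divides it by $1+L/\epsilon$.

The proof rests on two observations. First, the usual analysis of the exponential mechanism compares $W$ with the best word, and pays for that word's full length, which can grow with $n$. We only need $W$ to be nearly optimal among its *one-letter extensions*, and this costs the description length of one letter.

Second, an inaccurate model gains likelihood from a suitable tilt, but the projection might take the gain back. Projection cannot hurt on average under any distribution in $\mathcal C_\Lambda$, yet $U_D$ is usually far outside that set. The remedy comes from privacy itself. Because $W$ is $\epsilon$-DP, the law of a real subsample *conditional on $W$* lies in $\mathcal C_{L+\epsilon}$. This explains the choice of $\Lambda$, and is the reason that no logarithm of $n$ appears.

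For the remaining results, let $\alpha\in(0,1]$ and $\beta\in(0,1/2]$, and define the cost factor

$$\kappa=1+\frac L\epsilon\quad\text{under (B)},\qquad\qquad\kappa=1+\frac{\log(2\rho n/\alpha)}{\epsilon}\quad\text{under (D)}.$$

Our sample size condition, with $C$ a sufficiently large universal constant, is

$$N\ge C\,\frac{n\,\kappa}{\alpha^2}\,\log\frac1\beta.\tag{2}$$

**Theorem 2 (Predictions).** *Assume (B) or (D), and (2). Let $m_t$ and $\sigma_t^2$ be the mean and variance of $A_t(S)$ for $S\sim P^n$. Algorithm 2 satisfies*

$$\Pr\big[\,|\hat f_t-m_t|>\alpha\sigma_t\,\big]\le\beta.$$

The error is a small fraction of the learner's own sampling error, which the algorithm does not need to know. Taking $\nu$ and $\pi$ uniform, and replacing $\beta$ by $\beta/|\mathcal T|$, gives a guarantee with no distributional assumption.

**Corollary 2.1.** *Let $\epsilon\le1$. For every $P$ on $\mathcal Z$, with probability at least $1-\beta$, we have $|\hat f_t-m_t|\le\alpha\sigma_t$ simultaneously for all $t$, using*

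$$N=O\left(\frac{n}{\epsilon\alpha^2}\,\log\frac{2n|\mathcal Z|}{\alpha}\,\log\frac{|\mathcal T|}{\beta}\right)\ \text{records}.$$

If error is measured in a Hilbert norm, the number of outputs does not matter at all.

**Theorem 3 (Hilbert-valued estimators).** *Assume (B) or (D), and (2). Let $A:\mathcal Z^n\to\mathbb R^p$ be any estimator, with $p$ arbitrary. For $S\sim P^n$, put $m=\mathbb EA(S)$ and $V=\mathbb E\|A(S)-m\|_2^2$. There is an $\epsilon$-DP estimator $\hat\theta$, not depending on $P$, such that $\|\hat\theta-m\|_2\le\alpha\sqrt V$ with probability at least $1-\beta$.*

**Corollary 3.1.** *On the same event, for every target $\theta^*$,*

$$\|\hat\theta-\theta^*\|_2^2\le(1+\alpha^2)\,\mathbb E\|A(S)-\theta^*\|_2^2.$$

*Moreover, the private training set $\hat s=\arg\min_s\|A(s)-\hat\theta\|_2$ satisfies $\|A(\hat s)-\theta^*\|_2^2\le8\,\mathbb E\|A(S)-\theta^*\|_2^2$.*

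In particular, we may take $A$ to be a minimax estimator. Over any model satisfying (B), the private squared error with $O(n(1+L/\epsilon))$ records is then, with probability $0.99$, at most twice the non-private minimax risk with $n$ records.

We next show that (2) is optimal in all of its parameters.

**Theorem 4 (Optimality).** *There are universal constants $c,C_0>0$ with the following property. Let $\epsilon>0$, $\alpha\in(0,1]$ and $\beta\le1/64$. Consider either (B), with $L>0$ and $n\ge C_0\alpha^2/\min\{1,L\}^2$, or (D), with $\rho\ge2$ and $n\ge C_0\alpha^2$.*

*There exist $\mathcal Z,\nu,\mathcal T,\pi$ and a learner such that any $\epsilon$-DP mechanism achieving the conclusion of Theorem 2 for all admissible $P$ needs*

$$N\ge c\,\frac{n\kappa}{\alpha^2}\log\frac1\beta.$$

*Likewise, there is an estimator for which the conclusion of Theorem 3 needs $N\ge c\,n\kappa/\alpha^2$.*

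Thus the $\log n$ under (D) is a real cost of pure privacy, even for $\rho=2$. A lower bound on the likelihood ratio removes it.

### 3.3 Related work

Most private forests perturb greedy splits (Friedman and Schuster, 2010) or choose splits at random (Jagannathan et al., 2009); Fletcher and Islam (2019) survey both families. Consul and Williamson (2020) use private medians, and Lebeda et al. (2026) prune random trees by detecting heavy nodes. These methods are practical, but each privatizes a particular tree construction.

The standard black-box method is sample-and-aggregate (Nissim et al., 2007). Bassily et al. (2018) apply it to prediction queries, at a cost that grows with the number of unstable queries. Chaudhuri et al. (2024) privatize a single U-statistic, and Linder et al. (2025) a single black-box value. Afzali, Ashtiani and Smith (2026) treat $p$-dimensional outputs in a finite set $\mathcal Y$. Under pure DP, their error is governed by the effect of deleting $O(p^3\log|\mathcal Y|/\epsilon)$ records. Reductions from robustness (Hopkins et al., 2023; Asi et al., 2023) require a robust estimator. Afzali et al. (2026) also run a learner on private synthetic data, under approximate DP, when the distribution itself is learnable in total variation.

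The closest result is Theorem 1.5 of Feldman and Steinke (2017). For constant accuracy, they answer $|\mathcal T|$ black-box estimators on $n$ records by private multiplicative weights on blocks. Up to further logarithms, they use $n^{3/2}\sqrt{\log|\mathcal Z|}\log|\mathcal T|$ records, under approximate DP. We borrow their use of medians to obtain errors that scale with $\sigma_t$. Corollary 2.1 lowers the exponent of $n$ to one and gives pure DP. Their estimators may be chosen adaptively, whereas ours are fixed in advance.

For statistical queries ($n=1$), Fitzsimons (2026) and Zou (2026) obtain pure DP by privatizing multiplicative-weights transcripts, and the optimal rate is known from the former. We claim no improvement in that case. Applied to blocks, that rate gives order $n^2\log|\mathcal Z|\log|\mathcal T|/\epsilon$ records. Alternatively, one can select among all $|\mathcal Z|^n$ outputs of a learner by empirical loss (Kasiviswanathan et al., 2008). This adds order $n\log|\mathcal Z|/(\epsilon N)$ to the risk bound, which does not vanish when $N$ is proportional to $n$.

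Several of our ingredients have precedents. The tilts are those of Hardt and Rothblum (2010). Information projections go back to Csiszár (1975), and were combined with private multiplicative weights by Hsu et al. (2013). Jung et al. (2020) study generalization through the conditional law of the data given a private output. Condition (D) is the smoothness assumption of Haghtalab et al. (2020), generalized by Blanchard et al. (2026), who use it to learn VC classes privately. Our lower bound is a packing argument in the manner of Hardt and Talwar (2010).

## 4 Consequences for random forests

We now allow continuous records $(X,Y)\in\mathbb R^d\times\mathbb R$, and read (B) and (D) as bounds on $dP/d\nu$. Under (B) we put $\rho=e^L$, so that $P\le\rho\nu$ in both cases. We write $P_X$ and $\nu_X$ for the covariate marginals. The forest may be any measurable, possibly randomized, learning algorithm.

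### 4.1 Regression

Suppose that $f^*(x)=\mathbb E[Y\mid X=x]$ is bounded in absolute value by a known $B$. Let $R_n$ be the expected squared $L_2(P_X)$ error of the non-private forest trained on $n$ records.

**Theorem 5 (Regression).** *Assume (B) or (D), and (2). Let $\delta>0$ be arbitrarily small.*

*(a) There is an $\epsilon$-DP predictor with $\mathbb E\|\hat f-f^*\|^2_{L_2(P_X)}\le(1+\alpha^2)R_n+4B^2\rho\beta+\delta$.*

*(b) Suppose that $dP_X/d\nu_X$ varies by at most a known factor $\Gamma$; under (B), one may take $\Gamma=e^L$. There is an $\epsilon$-DP predictor with $\|\hat f-f^*\|^2_{L_2(P_X)}\le(1+\Gamma\alpha^2)R_n+\delta$ with probability at least $1-\beta$.*

For example, let $X$ have density between $c_1$ and $c_2$ on $[0,1]^d$, and let the noise be Laplace with scale $b$. Take $\nu$ to be the product of the uniform and Laplace$(b)$ distributions. Then (B) holds with $L=\log(c_2/c_1)+2B/b$. By part (b), for fixed $\epsilon$, every polynomial rate achieved by any forest is also achieved privately, in probability, with no logarithmic loss.

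For Gaussian noise of variance $\sigma^2$, use $\mathcal N(0,2\sigma^2)$ as the reference for $Y$. Then (D) holds with $\rho=\sqrt2\,c_2e^{B^2/2\sigma^2}$, and the loss in sample size is logarithmic in (b) and polylogarithmic in (a). This covers the setting in which Scornet et al. (2015) prove consistency of Breiman's forest. In neither example does $d$ enter the cost, except through $c_1$, $c_2$ and $B$.

### 4.2 Classification

Let $Y\in\{0,1\}$, and let $\mathcal E_n$ be the expected excess error of the non-private forest over the Bayes classifier.

**Theorem 6 (Classification).** *Assume (B) or (D), and (2) with $\alpha=1/3$. For every $\delta>0$, there is an $\epsilon$-DP classifier with expected excess error at most $3\mathcal E_n+\rho\beta+\delta$.*

### 4.3 Balancedness of splits

We can apply Theorem 1 with $A_t$ equal to the depth or occupancy of the leaf that contains a test point. It then says that synthetic trees are as unbalanced as real ones. Including the predictions in the same learner shows that this does not harm accuracy.

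The intuition that nodes need enough data survives in a weaker form: each synthetic record must be backed by order $\kappa$ real records. The learner in Theorem 4 simply reports the occupancy of a node after one split on a categorical attribute. In the worst case, then, an arbitrary forest is no harder to privatize than node counts.

## 5 Discussion

ProSyn forests privatize the distribution of the training set and leave the learner alone. Under bounded likelihood ratios, the worst-case cost of doing so is $\Theta(1+L/\epsilon)$, for trees and for any other learner. The usual restrictions on private forests are therefore not statistical necessities in this setting, although they may still be needed for speed.

The main open problem is to obtain similar guarantees efficiently for specific forests. We also do not know whether the linear dependence on $n$ persists for adaptively chosen learners, or how far approximate DP reduces the dependence on $L$.

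# Appendix

Appendix A bounds the sensitivity of the score, and Appendix B proves Theorems 1–4. Appendix C treats continuous data and proves Theorems 5 and 6.

## A Sensitivity analysis

For $\Pi\in\mathcal C_\Lambda$, let $\ell(s)=\log(\Pi(s)/\nu^n(s))$. This function changes by at most $\Lambda$ between neighbors.

Let $D,D'$ differ at index $i$, and draw the same $n$ indices from both. The two subsamples are equal unless $i$ is drawn, which has probability $n/N$, and in that case they are neighbors. Hence

$$|q_D(w)-q_{D'}(w)|\le n\Lambda/N.$$

Since $\Pi$ and $\nu^n$ both sum to one, $\min\ell\le0\le\max\ell$. Any two samples are joined by at most $n$ neighboring steps, so $|\ell|\le n\Lambda$. The scores are therefore bounded, and $M_D$ is well defined. It can be sampled by proposing $w\sim\mu$ and accepting with probability $e^{\lambda(q_D(w)-n\Lambda)}$.

## B Proofs

### B.1 Theorem 1: Synthetic training sets behave like real ones

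We need four lemmas. The first says that one letter detects any inaccuracy.

**Lemma 1.** *If $d_t(\Pi_w,P^n)>\gamma$, there is a letter $a=(t,\omega,j)$ with $P^n(E_{wa})-\Pi_w(E_{wa})\ge\gamma/2$. Moreover, $|U_D(E_{wa})-P^n(E_{wa})|\le d_t(U_D,P^n)$ for every $D$.*

*Proof.* Since $A_t$ takes finitely many values, the complement of $\{A_t\le y\}$ has the form $\{-A_t\le y'\}$, and conversely. So there are $\omega$ and $y$ with

$$P^n(\omega A_t\le y)>F(y)+\gamma,\qquad\text{where }F(y)=\Pi_w(\omega A_t\le y).$$

Let $j=\max\{1,\lceil JF(y)\rceil\}$, so that $F(y)\le j/J\le F(y)+\gamma/2$.

As $F$ is nondecreasing, $E_{wa}=\{s:F(\omega A_t(s))\le j/J\}$ contains $\{\omega A_t\le y\}$. It equals $\{\omega A_t\le y^*\}$, where $y^*$ is the largest value of $\omega A_t$ with $F(y^*)\le j/J$. Thus $P^n(E_{wa})>F(y)+\gamma$, while $\Pi_w(E_{wa})=F(y^*)\le F(y)+\gamma/2$. The second claim follows from this form of $E_{wa}$. ∎

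**Lemma 2.** *For every word $w$, letter $a$ and $\Pi^*\in\mathcal C_\Lambda$,*

$$\mathbb E_{S\sim\Pi^*}\log\frac{\Pi_{wa}(S)}{\widetilde\Pi_{wa}(S)}\ge0.$$

*Proof.* All three distributions have full support. The derivative of $\mathrm{KL}(\cdot\,\|\,\widetilde\Pi_{wa})$ at its minimizer $\Pi_{wa}$, in the feasible direction $\Pi^*-\Pi_{wa}$, is nonnegative. That is,

$$\sum_s\big(\Pi^*(s)-\Pi_{wa}(s)\big)\log\frac{\Pi_{wa}(s)}{\widetilde\Pi_{wa}(s)}\ge0.$$

The expectation in the lemma is therefore at least $\mathrm{KL}(\Pi_{wa}\|\widetilde\Pi_{wa})\ge0$. ∎

**Lemma 3.** *Assume (B). For every word $w$ of positive probability, $\Pi^*_w=\mathbb E[U_D\mid W=w]$ lies in $\mathcal C_\Lambda$.*

*Proof.* Given $W=w$, the density of $D$ with respect to $\nu^N$, at $z=(z_1,\dots,z_N)$, is proportional to

$$M_z(w)\prod_{i=1}^N\frac{P(z_i)}{\nu(z_i)}.$$

Changing one record multiplies the first factor by at most $e^\epsilon$, by privacy, and the product by at most $e^L$, by (B). So the density changes by a factor of at most $e^\Lambda$ between neighbors.

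Integrating out $N-n$ coordinates against $\nu$ preserves this inequality. The conditional law of any fixed ordered $n$ distinct coordinates of $D$ therefore lies in $\mathcal C_\Lambda$. Finally, $\Pi_w^*$ is the average of these laws, and $\mathcal C_\Lambda$ is convex. ∎

**Lemma 4.** *Let $k=\lfloor N/n\rfloor$. For every $t$, $\ \mathbb E\exp\big(k\,d_t(U_D,P^n)^2\big)\le3$.*

*Proof.* We use the averaging argument of Hoeffding (1963). For a permutation $\tau$ of the records, let $\widehat P_\tau$ be the empirical distribution of the first $k$ consecutive blocks of size $n$. These blocks are i.i.d. from $P^n$. The inequality of Massart (1990) gives $\Pr[d_t(\widehat P_\tau,P^n)>x]\le2e^{-2kx^2}$ for all $x>0$. Hence

$$\mathbb E\exp\big(k\,d_t(\widehat P_\tau,P^n)^2\big)\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3.$$

Now $U_D$ is the average of $\widehat P_\tau$ over all $\tau$, and $Q\mapsto\exp(k\,d_t(Q,P^n)^2)$ is convex. Jensen's inequality completes the proof. ∎

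*Proof of Theorem 1.* Call a pair $(w,t)$ *bad* if $d_t(\Pi_w,P^n)>\gamma$. For each bad pair, fix a letter $a(w,t)$ as in Lemma 1. Both choices depend on $P$, but not on $D$.

Let $\mathcal B$ be the event that $(W,t)$ is bad, and suppose that $b=\Pr(\mathcal B)>0$. On $\mathcal B$, write $a=a(W,t)$ and define the gain

$$G=q_D(Wa)-q_D(W).$$

We bound $\mathbb E[G\mid\mathcal B]$ from both sides.

**Upper bound.** By (1), for every $D$ and every bad pair,

$$M_D(w)\,\pi(t)\,e^{\lambda(q_D(wa)-q_D(w))}=4J\,M_D(wa),\qquad a=a(w,t).$$

The word $wa$ determines both $w$ and $t$, so distinct bad pairs give distinct words. Summing over bad pairs gives $\mathbb E[\mathbf 1_{\mathcal B}\,e^{\lambda G}\mid D]\le4J$. Averaging over $D$ and applying Jensen's inequality,

$$\mathbb E[G\mid\mathcal B]\le\frac1\lambda\log\frac{4J}{b}.\tag{3}$$

**Lower bound.** Write $G=G_1+G_2$, where

$$G_1=\mathbb E_{S\sim U_D}\log\frac{\widetilde\Pi_{Wa}(S)}{\Pi_W(S)},\qquad G_2=\mathbb E_{S\sim U_D}\log\frac{\Pi_{Wa}(S)}{\widetilde\Pi_{Wa}(S)}.$$

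Condition on $(W,t)$ being a given bad pair $(w,t)$. The function inside $G_2$ is then fixed. Since $t$ is independent of $(D,W)$, the conditional mean of $U_D$ is $\Pi_w^*$. By Lemmas 2 and 3, the conditional mean of $G_2$ is nonnegative. Therefore $\mathbb E[G_2\mid\mathcal B]\ge0$.

For $G_1$, let $E=E_{Wa}$ and $\xi=d_t(U_D,P^n)$. By Hoeffding's lemma, the logarithm of the normalizing constant of the tilt is at most $2\gamma\Pi_W(E)+\gamma^2/2$. With Lemma 1, this gives

$$G_1\ge2\gamma\big(U_D(E)-\Pi_W(E)\big)-\frac{\gamma^2}2\ge\frac{\gamma^2}2-2\gamma\xi\ge\frac{\gamma^2}4-4\xi^2.$$

Lemma 4 implies $\mathbb E[e^{k\xi^2}\mid\mathcal B]\le3/b$, so $\mathbb E[\xi^2\mid\mathcal B]\le k^{-1}\log(3/b)$. Hence

$$\mathbb E[G\mid\mathcal B]\ge\frac{\gamma^2}4-\frac4k\log\frac3b.\tag{4}$$

**Combining the bounds.** We have $1/\lambda=2n(1+L/\epsilon)/N$ and $k\ge N/(2n)$. So (3) and (4) give

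$$\frac{\gamma^2}4\le\Big(\frac1\lambda+\frac4k\Big)\log\frac{4J}b\le\frac{10\,n(1+L/\epsilon)}{N}\log\frac{4J}b.$$

Solving for $b$ and using $J\le3/\gamma$ proves the theorem. ∎

### B.2 Theorem 2: Bounding the error of the private predictions

*Proof.* Let $P'$ be the law of the records passed to Algorithm 1. Under (B), $P'=P$.

Under (D), $P'=(1-\eta)P+\eta\nu$ with $\eta=1/(8rn)$. Then $\eta\le P'/\nu\le\rho$, so $P'$ satisfies (B) with $L=\log(8\rho rn)$. Since $r\le5/\alpha^2$, this is at most $6\log(2\rho n/\alpha)$.

In both cases, $(P')^{rn}$ is within $1/8$ of $P^{rn}$ in total variation, and $1+L/\epsilon\le6\kappa$. Apply Theorem 1 to $\bar A$ and $P'$. The laws of $\bar A_t$ under $\Pi_W$ and $P^{rn}$ are within $1/4$ in Kolmogorov distance, except with probability

$$96\exp\left(-\frac{N}{2560\,rn\,(1+L/\epsilon)}\right).$$

For large $C$, condition (2) makes this at most $\beta$, and also ensures $N\ge rn$.

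Suppose that the distance is at most $1/4$. Since $\hat f_t$ is a median under $\Pi_W$, both $\{\bar A_t\le\hat f_t\}$ and $\{\bar A_t\ge\hat f_t\}$ have probability at least $1/4$ under $P^{rn}$. On one of these events, $|\bar A_t-m_t|\ge|\hat f_t-m_t|$. Under $P^{rn}$, $\bar A_t$ has mean $m_t$ and variance $\sigma_t^2/r$. Therefore

$$\tfrac14|\hat f_t-m_t|^2\le\sigma_t^2/r\le\tfrac14\alpha^2\sigma_t^2.\qquad∎$$

### B.3 Theorem 3: The output dimension does not matter

*Proof.* Let $\pi$ be uniform on $\mathcal T=\{-1,1\}^p$, and put $A_t(s)=\langle t,A(s)\rangle$. Then $m_t=\langle t,m\rangle$ and $\mathbb E_{t\sim\pi}\sigma_t^2=V$.

Apply Theorem 2 with accuracy $\alpha'=\alpha/23$ and failure probability $\beta/32$. This changes only the constant in (2). By Markov's inequality, with probability at least $1-\beta$, at most a $1/32$ fraction of the $t$ have $|\hat f_t-m_t|>\alpha'\sigma_t$. Also, at most a $1/32$ fraction have $\sigma_t^2>32V$.

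For $\theta\in\mathbb R^p$, let $e(\theta)$ be the least $e$ such that $|\hat f_t-\langle t,\theta\rangle|\le e$ for at least a $15/16$ fraction of the $t$. Let $\hat\theta$ minimize $e(\theta)$. The minimum is attained, since it is the best of finitely many feasible linear programs whose values are nonnegative. This step is post-processing.

On the event above, $e(\hat\theta)\le e(m)\le\alpha'\sqrt{32V}$. So $v=\hat\theta-m$ satisfies $|\langle t,v\rangle|\le2\alpha'\sqrt{32V}$ for at least a $7/8$ fraction of the $t$.

On the other hand, $\mathbb E\langle t,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle t,v\rangle^4\le3\|v\|_2^4$. By the Paley–Zygmund inequality, $|\langle t,v\rangle|\ge\|v\|_2/2$ for at least a $3/16$ fraction of the $t$. Since $7/8+3/16>1$, some $t$ satisfies both inequalities. Hence

$$\|v\|_2\le4\alpha'\sqrt{32V}\le\alpha\sqrt V.\qquad∎$$

#### B.3.1 Corollary 3.1: Comparing risks

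*Proof.* Let $R=\mathbb E\|A(S)-\theta^*\|_2^2=\|m-\theta^*\|_2^2+V$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\hat\theta-\theta^*\|_2^2\le\big(\|m-\theta^*\|_2+\alpha\sqrt V\big)^2\le(1+\alpha^2)R.\tag{5}$$

Next, $\|A(\hat s)-\hat\theta\|_2^2\le\mathbb E_S\|A(S)-\hat\theta\|_2^2=V+\|m-\hat\theta\|_2^2\le2R$. Together with (5), this gives $\|A(\hat s)-\theta^*\|_2\le2\sqrt{2R}$. ∎

### B.4 Theorem 4: Node counts already need this many records

*Proof.* **The instances.** Given integers $h\ge1$ and $K\ge2$, and a number $\zeta\in(0,1/2]$, put

$$\phi=\frac{17\alpha^2}{n\zeta^2}.$$

For every choice of $\zeta$ below, the assumption on $n$ gives $\phi\le1/2$ if $C_0$ is large. Let $\mathcal Z=\{\bot\}\cup([h]\times[K])$. For $v\in[K]^h$, define

$$P_v(\bot)=1-\phi,\qquad P_v(i,x)=\frac\phi h\Big(\frac{1-\zeta}K+\zeta\,\mathbf 1[x=v_i]\Big).$$

Let $\nu$ give mass $1-\phi$ to $\bot$ under (B), and mass $1/2$ under (D), and spread the rest uniformly. Then $P_v$ satisfies

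$$\text{(B) if }\ 1+\frac{K\zeta}{1-\zeta}\le e^L,\qquad\qquad\text{(D) if }\ 2\phi K\le\rho.\tag{6}$$

Let $\pi$ be uniform on the subsets $t$ of $[h]\times[K]$, and let $A_t(s)$ count the records of $s$ that lie in $t$. Then $m_t=nP_v(t)$ and $\sigma_t^2\le n\phi$. Call an output *accurate for $v$ at $t$* if it is within $\alpha\sqrt{n\phi}$ of $nP_v(t)$.

Suppose that $v$ and $v'$ differ in at least $h/2$ positions. At least a $4^{-h}$ fraction of the sets $t$ contain $(i,v_i)$ and omit $(i,v_i')$ at every position where they differ. For these sets,

$$nP_v(t)-nP_{v'}(t)\ge n\phi\zeta/2>2\alpha\sqrt{n\phi},\tag{7}$$

so no output is accurate for both $v$ and $v'$ at $t$.

**The privacy term.** Take $h=\lfloor\log_4(1/\beta)\rfloor-2$. Then $h\ge\frac14\log_4(1/\beta)$ and $4^{-h}>4\beta$. Choose the other parameters as follows.

- Under (B) with $L\ge6$, take $\zeta=1/2$ and $K=\lfloor e^L\rfloor-1$.
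- Under (B) with $L<6$, take $\zeta=L/512$ and $K=256$.
- Under (D), take $\zeta=1/2$ and $K=\lfloor\rho/(2\phi)\rfloor=\lfloor\rho n/(136\alpha^2)\rfloor$.

In each case (6) holds, and $K\ge256$ for large $C_0$. Moreover, $\zeta\log K\ge L/100$ under (B). Under (D), large $C_0$ gives $K\ge\sqrt{2\rho n/\alpha^2}$, so $\zeta\log K\ge\frac14\log(2\rho n/\alpha)$. Thus $\zeta\log K\ge\epsilon(\kappa-1)/100$ in all cases.

At most $2^hK^{h/2}$ vectors lie within Hamming distance $h/2$ of a given one. Greedy selection therefore gives a set $\mathcal V\subseteq[K]^h$, with pairwise distances at least $h/2$, of size at least $K^{h/2}2^{-h}\ge4K^{h/8}$.

For $v\in\mathcal V$, let $O_v$ be the set of outputs that are accurate for $v$ at all but a $2\beta$ fraction of the $t$. These sets are disjoint, by (7) and $4^{-h}>4\beta$. If a mechanism $\mathcal F$ achieves the conclusion of Theorem 2, then Markov's inequality gives $\Pr[\mathcal F(D)\in O_v]\ge1/2$ for $D\sim P_v^N$.

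We can write $P_v=(1-\phi\zeta)Q+\phi\zeta Q_v$, where $Q_v$ is uniform on the points $(i,v_i)$ and $Q$ does not depend on $v$. Hence $D\sim P_v^N$ and $D'\sim Q^N$ can be coupled to differ in at most $N\phi\zeta$ positions on average. With probability at least $3/4$, they differ in at most $4N\phi\zeta$ positions. By group privacy,

$$\Pr[\mathcal F(D')\in O_v]\ge\tfrac14e^{-4\epsilon N\phi\zeta}.$$

Summing over $v\in\mathcal V$ gives $4\epsilon N\phi\zeta\ge\frac h8\log K$. That is,

$$N\ge\frac{n\,h\,\zeta\log K}{544\,\epsilon\alpha^2}\ge c'\,\frac{n(\kappa-1)}{\alpha^2}\log\frac1\beta\tag{8}$$

for a universal $c'>0$.

**The sampling term.** Now take $h=1$ and $K=2$. Take $\zeta=\min\{1,L\}/4$ under (B), and $\zeta=1/4$ under (D). Again (6) holds, and

$$\mathrm{KL}(P_1\|P_2)=\phi\zeta\log\frac{1+\zeta}{1-\zeta}\le3\phi\zeta^2=\frac{51\alpha^2}{n}.$$

Let $O_v$ be the set of outputs accurate for $v$ at more than a $7/8$ fraction of the $t$. By (7), $O_1$ and $O_2$ are disjoint. By Markov's inequality, the output lies in $O_v$ with probability at least $1-8\beta$ under $P_v^N$.

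The Bretagnolle–Huber inequality says that the two error probabilities of any test between $P_1^N$ and $P_2^N$ sum to at least $\frac12\exp(-N\,\mathrm{KL}(P_1\|P_2))$. Since $\beta\le1/64$, we obtain

$$N\ge\frac{n}{51\alpha^2}\log\frac1{32\beta}\ge\frac{n}{306\,\alpha^2}\log\frac1\beta.\tag{9}$$

Using whichever of the two instances gives the larger of (8) and (9) proves the first claim.

**Hilbert-valued estimators.** Take $h=1$ in both constructions, and let $A(s)\in\mathbb R^K$ be the vector of counts of the $K$ categories. Then $V\le n\phi$, and the means under distinct $P_v$ are at distance $\sqrt2\,n\phi\zeta>2\alpha\sqrt{n\phi}$. Let $O_v$ be the ball of radius $\alpha\sqrt{n\phi}$ about the mean under $P_v$. These balls are disjoint, and under $P_v^N$ the output lies in $O_v$ with probability at least $1-\beta$. The two arguments above now give $N\ge c\,n\kappa/\alpha^2$. ∎

## C Additional results

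### C.1 Reducing continuous data to finite data

Let $g(s,x)$ be a bounded measurable function of a training set and a covariate. Take increasing finite partitions of the record space and of the covariate space that generate their Borel sets. Let $g'$ be the conditional expectation of $g$, under $\nu^n\otimes\nu_X$, given the cells of $s_1,\dots,s_n$ and $x$. We merge any null cell into a cell of positive measure.

By martingale convergence, the partitions can be chosen so that

$$\|g-g'\|_{L_1(\nu^n\otimes\nu_X)}\le\delta'\rho^{-(n+1)}$$

for any prescribed $\delta'>0$. Then $\|g-g'\|_{L_1(P^n\otimes P_X)}\le\delta'$ for every $P\le\rho\nu$.

The partitions depend only on public information, and $g'$ obeys the same bounds as $g$. The cell labels of the records satisfy the same condition, (B) or (D), as the records. We may therefore treat $g'$ as a learner on a finite record space. Its test points are the covariate cells, and $\pi$ is induced by $\nu_X$. Since (2) does not involve the number of cells, refining the partitions costs no data.

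The same argument, with convergence in $L_2$, extends Theorem 3 to bounded estimators with values in a separable Hilbert space, up to an arbitrarily small additive error.

### C.2 Theorem 5: Bounding the risk of the private regressor

*Proof.* Average the forest over its seed and clip it to $[-B,B]$. Neither step increases its risk. Then apply C.1, which increases the risk by at most $4B\delta'$. Let $m(x)$ and $\sigma^2(x)$ be the mean and variance of the resulting prediction at $x$.

(a) Run Algorithm 2. Wherever $|\hat f(x)-m(x)|\le\alpha\sigma(x)$, the calculation in (5) gives

$$(\hat f(x)-f^*(x))^2\le(1+\alpha^2)\big((m(x)-f^*(x))^2+\sigma^2(x)\big).$$

Elsewhere the squared error is at most $4B^2$. By Theorem 2, the latter case has probability at most $\beta$ for $x\sim\nu_X$, and so at most $\rho\beta$ for $x\sim P_X$. Integrate, and take $\delta'$ small.

(b) Functions that are constant on the covariate cells form a finite-dimensional subspace of $L_2(\nu_X)$. Apply Theorem 3 in this space. With probability at least $1-\beta$, we have $\|\hat f-m\|^2_{L_2(\nu_X)}\le\alpha^2\int\sigma^2\,d\nu_X$. Changing measure on both sides gives

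$$\|\hat f-m\|^2_{L_2(P_X)}\le\Gamma\alpha^2\int\sigma^2\,dP_X.$$

Now apply (5) in $L_2(P_X)$, with $\alpha^2$ replaced by $\Gamma\alpha^2$, and take $\delta'$ small. ∎

### C.3 Theorem 6: Bounding the error of the private classifier

*Proof.* Let $g(s,x)\in[0,1]$ be the probability, over the seed, that the forest predicts $1$. Let $h^*$ be the Bayes classifier, and put $u(x)=|2\Pr(Y=1\mid X=x)-1|\le1$. Then

$$\mathcal E_n=\int u(x)\,\big|\mathbb E_S\,g(S,x)-h^*(x)\big|\,dP_X(x).$$

Replacing $g$ by the function $g'$ of C.1 changes this by at most $\delta'$. Let $m(x)=\mathbb E_S\,g'(S,x)$. Run Algorithm 2 for $g'$ with $\alpha=1/3$, and predict $\hat h(x)=\mathbf 1[\hat f(x)\ge1/2]$.

The standard deviation of $g'(S,x)$ is at most $1/2$. So $|\hat f(x)-m(x)|\le1/6$, except with probability at most $\rho\beta$ for $x\sim P_X$. When this inequality holds, $\hat h(x)\ne h^*(x)$ implies $|m(x)-h^*(x)|\ge1/3$. Therefore

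$$\mathbb E\int u\,\mathbf 1[\hat h\ne h^*]\,dP_X\le3(\mathcal E_n+\delta')+\rho\beta.$$

Taking $\delta'=\delta/3$ completes the proof. ∎
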